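# The limits of specification testing for GARCH processes of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which departures from a GARCH model with i.i.d. errors can be detected when the lag orders are not fixed and the level is controlled over the whole null family. Let $n$ be the sample size and let the error distribution be unknown. If the ARCH order is at most $cn$, $c<1$, and the GARCH order is $o(n)$, a single test is consistent against every purely nondeterministic stationary process with finite variance and positive predictive density whose squares are not ARCH($\infty$). If the orders are unrestricted, no test of level $a$ has power above $4a$, and no scale invariant test has power above $a$, against any stationary stochastic volatility process with densities and without leverage. For ARCH models against log-normal stochastic volatility, the transition occurs at order $n$. Knowing the error distribution does not remove the difficulty. For every error density with a finite fourth moment, GARCH processes with three nonzero lag coefficients reproduce the Gaussian random walk log-volatility model, up to scale and to any accuracy in total variation. Finally, we characterize the alternatives that remain detectable at unrestricted order, among stationary ergodic processes with densities, a symmetric marginal law and a fractional moment. For volatility models with symmetric errors, they are exactly those with leverage.

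## 1 Introduction

In the GARCH model of Bollerslev (1986), volatility is driven by past returns. In its main competitor, the stochastic volatility (SV) model, volatility has its own unobserved source of randomness. A rejection by a GARCH specification test is most informative if it speaks against the GARCH mechanism and cannot be repaired by adding lags. This paper investigates when such a rejection is possible.

Omnibus tests for conditional variance models have been developed by Hidalgo and Zaffaroni (2007), Escanciano (2008) and Tao, Jiang and Shao (2026), among others. Superfluous lags place the parameter on the boundary of the parameter space, where estimators have nonstandard limits (Andrews, 2001; Francq and Zakoïan, 2007). Cavaliere, Perera and Rahbek (2021), henceforth CPR, propose a bootstrap specification test that allows an unknown number of coefficients to be zero.

In all these papers the null model has fixed dimension. The user need not know which lags are active, but must bound them, and the bound is part of the hypothesis being tested. We ask how far it can be relaxed. There are four results.

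1. The ARCH order may be any fraction below one of the sample size, and the GARCH order may be $o(n)$. One test then has vanishing size and detects every regular stationary alternative whose squares are not ARCH($\infty$) (Theorem 1).
2. At unrestricted order and with unknown error distribution, power against every stationary SV process with densities and without leverage is at most four times the level. For scale invariant tests it is at most the level (Theorem 2). For ARCH against log-normal SV, the threshold is order $n$ (Corollary 1).
3. The obstruction persists for a known error density with a finite fourth moment, and for very sparse models. Three nonzero lag coefficients suffice to imitate random walk SV up to scale (Theorem 3).
4. Leverage remains detectable at every order. For stationary ergodic volatility models with symmetric errors, densities and a fractional moment, nothing else is (Theorem 4).

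The closest precedent for the second result is Bickel and Bühlmann (1996), who show that linear processes of unrestricted order cannot be sharply separated from nonlinear ones. Their result is in the tradition of Bahadur and Savage (1956). We borrow their device of a rare shock that plays back the coefficient sequence.

Earlier comparisons of GARCH with SV keep the order fixed and shrink the sampling interval. GARCH(1,1) then converges to a diffusion (Nelson, 1990), but the two experiments are not equivalent at the base frequency (Wang, 2002; see also Buchmann and Müller, 2012). Our third result keeps the sampling interval and the SV model fixed. Its proof uses the known invariant laws of two directed polymer models (O'Connell and Yor, 2001; Corwin, Seppäläinen and Shen, 2015; Corwin, Gu and Sorensen, 2024).

Section 2 sets up the testing problem. Section 3 treats orders below the sample size and Section 4 unrestricted orders. Section 5 concludes. All proofs are in Appendix A.

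## 2 Formulation of the Problem

We observe $Y_1,\dots,Y_n$. Let $\mathcal G(p,q)$ be the set of laws of strictly stationary processes with
$$
Y_t=h_t^{1/2}\varepsilon_t,\qquad h_t=\omega+\sum_{j=1}^p\alpha_jY_{t-j}^2+\sum_{k=1}^q\beta_kh_{t-k},\qquad t\in\mathbb Z. \tag{1}
$$
Here $\omega>0$, $\alpha_j,\beta_k\ge0$ and $\sum\beta_k<1$. The $\varepsilon_t$ are i.i.d. with mean zero and variance one, and $h_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(\varepsilon_s:s<t)$. Put $\mathcal G=\bigcup_{p,q}\mathcal G(p,q)$.

A test is a measurable map $\varphi:\mathbb R^n\to[0,1]$. It has *level $a$* on a family of laws if $\mathrm E_P\varphi\le a$ for every $P$ in the family. It is *scale invariant* if $\varphi(cy)=\varphi(y)$ for all $c>0$, so that the decision does not depend on the units of the returns. The statistics of CPR are scale invariant as long as their bounds on $\omega$ do not bind.

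By an *SV process* we mean
$$
Y_t=V_t^{1/2}\eta_t, \tag{2}
$$
where the $\eta_t$ are i.i.d. with mean zero and finite variance, and the positive process $\{V_t\}$ is independent of $\{\eta_t\}$. This independence excludes leverage. We call the SV process stationary if $\{V_t\}$ is strictly stationary. Log-normal, long memory and Markov switching volatility are all covered.

Let $\mathcal H_t=\sigma(Y_s:s\le t)$. We say that *the squares are ARCH($\infty$)* if
$$
Y_t^2=\Big(\omega+\sum_{j\ge1}b_jY_{t-j}^2\Big)\xi_t
$$
for some constants $\omega,b_j\ge0$, with $\xi_t$ independent of $\mathcal H_{t-1}$. Every process in $\mathcal G$ has this property.

## 3 Inference when the lag orders are below the sample size

In this section $p=p_n$ and $q=q_n$ satisfy
$$
\limsup p_n/n<1,\qquad q_n/n\to0. \tag{3}
$$
Put $r=\max(p,q)$, and let $\langle\cdot\rangle$ denote the average over $r<t\le n$.

Let $\mathcal X_n$ be the cone of all sequences
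$$
x_t=w+W_t+\sum_{j<t}b_jY_{t-j}^2,\qquad 1\le t\le n, \tag{4}
$$
where $w,W_t,b_j\ge0$ and, for some $\beta_1,\dots,\beta_q\ge0$, $W_t=\sum_k\beta_kW_{t-k}$ for $t>r$. Under (1), the ARCH($\infty$) expansion of $h_t$ shows that $(h_t)\in\mathcal X_n$. The term $W_t$ is then the contribution of the presample returns.

The test asks whether a simple predictor forecasts the quantiles of $Y_t^2$ better than every path in $\mathcal X_n$. Let $\psi(x)=x/(1+x)$, and define the quantile loss
$$
\ell_u(y,z)=\{z-\psi(y^2)\}_+-uz,\qquad z\in[0,1].
$$
Let $\mathcal D$ be the countable set of $[0,1]$-valued step functions of finitely many past returns, with rational values and breakpoints. For $f\in\mathcal D$ write $f_t=f(Y_{t-1},Y_{t-2},\dots)$, setting unobserved returns to zero, and
$$
L_u(x,f)=\big\langle \ell_u(Y_t,\psi(x_t))-\ell_u(Y_t,f_t)\big\rangle .
$$
Enumerate the triples $(u_l,f_l,g_l)$ with $u_l\in\mathbb Q\cap(0,1)$ and $f_l,g_l\in\mathcal D$, and define
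$$
T_1=\max_{l\le n}\ \inf_{x\in\mathcal X_n,\ c,c'\ge0}\big\{L_{1/2}(cx,f_l)+L_{u_l}(c'x,g_l)\big\}.
$$

The following assumptions concern only the alternative $Q$.

**(A1)** Under $Q$, $\{Y_t\}$ is strictly stationary with $\mathrm EY_t^2<\infty$. It is purely nondeterministic, meaning that $\bigcap_t\mathcal H_t$ is trivial.

**(A2)** The conditional law of $Y_t^2$ given $\mathcal H_{t-1}$ has a positive density on $(0,\infty)$.

**Theorem 1.** *Suppose that (3) holds, and reject when $T_1>n^{-1/4}$.*

*(a) The rejection probability is at most $n\exp\{-(n-r)/(8\sqrt n)\}$ throughout $\mathcal G(p_n,q_n)$.*

*(b) If $Q$ satisfies (A1)–(A2) and its squares are not ARCH($\infty$), the test rejects for all large $n$, $Q$-almost surely.*

Part (a) allows any number of zero coefficients and needs no identification condition. The reason for (b) is that nonnegativity makes the last sum in (4) a small class of predictors, whatever the orders. The orders matter only through the presample term $W_t$. The next section shows that this term is a real obstruction, although stationarity determines its law.

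## 4 Inference when the lag orders are unrestricted

### 4.1 Unknown error distribution

**Theorem 2.** *Let $Q$ be a stationary SV process under which $(Y_1,\dots,Y_n)$ has a density. Let $p\ge n$, and let $\varphi$ have level $a$ on $\mathcal G(p,0)$. Then, for every $x\in(0,1)$,*
$$
\mathrm E_Q\varphi\le\frac{a}{x^p(x^n-x^{p+1})}.
$$
*If $\varphi$ is scale invariant, then*
$$
\mathrm E_Q\varphi\le\frac{a}{x^n-x^{p+1}}.
$$
*In particular, a test of level $a$ on $\mathcal G$ has power at most $4a$, and at most $a$ if it is scale invariant.*

For a scale invariant 5% test, the bound is at most 20% when $p=2n$, 7.2% when $p=10n$ and 5.3% when $p=100n$. These figures hold for every $n$, even if the test is designed for the particular $Q$.

The null processes used in the proof are strictly stationary and have bounded errors. Their error kurtosis is not uniformly bounded, and their returns need not have finite variance. The theorem does not contradict results on pointwise validity at a fixed order.

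Theorems 1 and 2 together locate the transition.

**Corollary 1.** *Let $Q$ be given by (2) with Gaussian $\eta_t$. Let $\log V_t$ be a stationary, purely nondeterministic Gaussian process that is not white noise. Tests of $\mathcal G(p_n,0)$ against $Q$ with size tending to zero and power tending to one exist if $\limsup p_n/n<1$. They do not exist if $\liminf p_n/n>1$.*

### 4.2 Known error distribution

One might attribute Theorem 2 to unusual error distributions, or to the number of free coefficients. The next theorem uses neither. Let $d_n(P,Q)$ be the total variation distance between the laws of $(Y_1,\dots,Y_n)/\|(Y_1,\dots,Y_n)\|$ under $P$ and $Q$. Every scale invariant test satisfies $|\mathrm E_P\varphi-\mathrm E_Q\varphi|\le d_n(P,Q)$.

**Theorem 3.** *(a) Let $F$ have a density, mean zero, variance one and a finite fourth moment. Let $Q$ be given by (2), where $\eta_t\sim F$ and $\log V_t$ is a random walk with $N(0,s^2)$ increments, $s>0$. For every $n$ and $\delta>0$ there is $P\in\mathcal G$, with error distribution $F$ and only three nonzero lag coefficients, such that $d_n(P,Q)<\delta$.*

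*(b) Let $Q$ be given by (2), where $\eta_t\sim N(0,1)$ and $V_t=\beta_\theta V_{t-1}/B_t$. Here the $B_t$ are i.i.d. $\mathrm{Beta}(\theta,1/2)$, $\theta>0$, and $\beta_\theta=\exp(\mathrm E\log B_t)$. For every $\delta>0$ there is $C=C(\theta,\delta)$ with the following property. For all $n$ and $p\ge Cn$, some $P\in\mathcal G(p,1)$ with Gaussian errors and*
$$
h_t=\omega+\alpha_pY_{t-p}^2+\beta_1h_{t-1}
$$
*satisfies $d_n(P,Q)<\delta$.*

The alternative in (a) is the random walk model of Harvey, Ruiz and Shephard (1994). A scale invariant test that is valid for all Gaussian GARCH processes therefore has no power, beyond its level, against the Gaussian version of that model.

The alternative in (b) is the local scale model of Shephard (1994). If $1/V_1$ is an independent gamma variable with shape $\theta$, its prediction recursions give $Y_t=\sigma_t\tau_t$. Here the $\tau_t$ are i.i.d. Student variables with $2\theta$ degrees of freedom, and $\sigma_{t+1}^2=\beta_\theta\{\sigma_t^2+Y_t^2/(2\theta)\}$. For $\theta=4$ this is a zero-intercept GARCH(1,1) with $t_8$ errors, $\alpha_1\approx0.146$ and $\beta_1\approx0.876$. Up to scale, its samples are reproduced by a Gaussian GARCH process in which no observed return affects any variance within the sample.

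### 4.3 The alternatives that remain detectable

With symmetric errors, the signs of a GARCH process are independent of its magnitudes. Skewed errors destroy this property. We therefore compare the dependence between signs and magnitudes with a bound on the asymmetry of the errors. The bound requires no estimate of $h_t$.

Let $S_t=\operatorname{sign}(Y_t)$ and $R_t=\log Y_t^2$. Terms involving a zero return are set to zero. Put
$$
A_n(u)=\frac1n\sum_{t=1}^nS_te^{iuR_t},\qquad B_n(u)=\frac1n\sum_{t=1}^n|S_t|e^{iuR_t},
$$
$$
D_n^2=\int\min\Big\{1,\frac{|A_n(u)|+n^{-1/4}}{|B_n(u)|+n^{-1/4}}\Big\}^2\frac{du}{\pi(1+u^2)}.
$$
Let $l=1,2,\dots$ enumerate the triples $(k,I,c)$ with $k\ge1$, $I\subset\{-k,\dots,k\}\setminus\{0\}$ and $c\in\mathbb Q^{2k+1}$. Define
$$
U_{lt}=S_t\prod_{i\in I}S_{t+i}\,\Big(1-\max_{|i|\le k}|R_{t+i}-c_i|\Big)_+,\qquad
\bar U_l=\frac1n\sum_{k<t\le n-k}U_{lt},
$$
and $T_2=\sup_l2^{-l}k_l^{-1/2}(|\bar U_l|-2D_n)$.

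**(A3)** Under $Q$, $\{Y_t\}$ is strictly stationary and ergodic, and its finite-dimensional laws have densities. The law of $Y_t$ is symmetric, and $\mathrm E|Y_t|^d<\infty$ for some $d>0$.

**Theorem 4.** *The test that rejects when $T_2>4/(an^{1/4})$ has level $a$ on $\mathcal G$ for every $n$. If $Q$ satisfies (A3), there are two cases.*

*(i) The signs are fair coin tosses, independent of each other and of $\{|Y_t|\}_{t\in\mathbb Z}$. Then, for every $n$, every test of level $a$ on $\mathcal G$ has power at most $4a$, and at most $a$ if it is scale invariant.*

*(ii) Otherwise, the power of the test based on $T_2$ tends to one.*

At any level below $1/4$, this characterizes the alternatives in (A3) that can be detected consistently. In a volatility model with symmetric errors the signs are automatically fair coin tosses. Case (ii) then says that they are related to the magnitudes, which is what we mean by leverage. The four nonlinear designs in the simulations of CPR (GJR, EGARCH, threshold GARCH and T-CHARM) are all of this kind.

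## 5 Conclusion

A bound on the lag orders cannot be dropped from GARCH specification testing. It can be very generous, since omnibus consistency holds under (3). Without it, and with an unknown error distribution, the magnitudes of returns cannot refute the model within the class (A3). Only evidence involving the signs can.

The tests in Theorems 1 and 4 show what is attainable. They are conservative, and we have not studied their finite sample power. For a known error distribution, our results cover only the random walk alternatives of Theorem 3. We do not know whether Gaussian GARCH of unrestricted order can be separated from a stationary log-normal SV process.

## A APPENDIX: Proofs

### A.1 Some notation and known results

Write $X_t=Y_t^2$ and $\psi(\infty)=1$. The *direction* of a nonzero nonnegative vector is its class modulo positive multiples. We use the following facts.

**(K1)** If $m\ge d$, then $m$ polynomials of degree at most $D$ in $d$ real variables produce at most $(8eDm/d)^d$ sign vectors (Warren, 1968; Alon, 1995).

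**(K2)** A strictly positive matrix maps the nonnegative directions into a set of finite diameter in Hilbert's projective metric. It contracts that metric by a factor below one (Birkhoff, 1957).

**(K3)** If $\Sigma_k$ are the partial sums of a stationary sequence, then $\liminf\Sigma_k/k>0$ almost surely on $\{\Sigma_k\to\infty\}$ (Kesten, 1975).

**(K4)** Consider i.i.d. variables with mean zero and variance $v$, such that some power of their characteristic function is integrable. For large $N$, the sum of $N$ of them has a bounded continuous density $f_N$. Moreover $\sqrt{2\pi Nv}\,f_N(x)-e^{-x^2/(2Nv)}\to0$ uniformly in $x$ (Feller, 1971, XV.5).

If $\eta_t$ has a density, the law of $(v_t^{1/2}\eta_t)_{t\le n}$ is continuous in $v\in(0,\infty)^n$ in total variation. Hence, in (2), weak convergence of $(V_t/V_1)_{t\le n}$ to a positive limit implies convergence in $d_n$.

### A.2 Some preliminary results

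The first lemma is a uniform law of large numbers over GARCH variance paths.

**Lemma A.1.** *Assume (3) and (A1)–(A2), and fix $k\ge1$. Let $\Xi_t(z)$, $z\in[0,1]$, be $\mathcal H_t$-measurable, uniformly bounded and uniformly Lipschitz in $z$, with $\mathrm E[\Xi_t(z)\mid\mathcal H_{t-k}]=0$. Then, almost surely, $\langle\Xi_t(\psi(x_t))\rangle\to0$ uniformly over the $x\in\mathcal X_n$ with $b_j=0$ for $j<k$.*

*Proof.* Fix a small $\delta>0$. We construct $e^{o(n)}$ sequences $(z_t)$, in which each $z_t$ is a fixed function of $Y_1,\dots,Y_{t-k}$. Almost surely, for large $n$, every admissible $x$ will satisfy $\langle|\psi(x_t)-z_t|\rangle=O(\delta)$ for one of them.

This suffices. Within each residue class modulo $k$, the $\Xi_t(z_t)$ are bounded martingale differences. Azuma's inequality, a union bound and the Borel–Cantelli lemma give $\max_z|\langle\Xi_t(z_t)\rangle|\to0$.

By concavity, $|\psi(a+b)-\psi(a'+b)|\le|\psi(a)-\psi(a')|$ on $[0,\infty]$. We may therefore approximate the three terms of (4) separately on the $\psi$ scale. A finite grid handles $w$.

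*The presample term.* If $q=0$, it vanishes for $t>r$. Otherwise let $u_0,u_1,\dots$ be the power series coefficients of $(1-\sum_j\beta_jz^j)^{-1}$. For $s\ge r$ and $1\le i\le q$,
$$
W_{s+i}=\sum_{l=1}^iu_{i-l}\sum_{j=l}^q\beta_jW_{s+l-j}.
$$
Treat $\beta_1,\dots,\beta_q$, $u_0,\dots,u_{q-1}$ and $W_{r-q+1},\dots,W_r$ as $3q$ free variables. Each block of $q$ periods raises the degree by two, so every $W_t$, $r<t\le n$, is a polynomial of degree at most $2\lceil n/q\rceil+1$. Apply (K1) to the polynomials $W_t-\psi^{-1}(i\delta)$, $0<i\delta<1$. The sequence $(\lfloor\psi(W_t)/\delta\rfloor)_{t>r}$ takes at most $\exp\{O(q\log(n/q))\}=e^{o(n)}$ values.

*The term $y_t=\sum_{j<t}b_jX_{t-j}$.* Choose $\eta>0$ with $Q(X_0<\eta)<\delta$, and put $M=2/(\eta\delta)$. Choose $K$ with $M\,\mathrm E(X_0-K)_+<\delta$. By the ergodic theorem, the sample versions of both inequalities hold for large $n$. Let $J\le n$ be the largest integer with $\sum_{j<J}b_j\le M$.

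For $t>J$, the lags $j\le J$ carry weight more than $M$. Consider the share of this weight that falls on lags with $X_{t-j}<\eta$. Summed over $t$, these shares total at most $\delta n$. So, apart from at most $2\delta n$ times, $y_t\ge\eta M/2=1/\delta$. For $t>J$ we approximate $y_t$ by $\infty$.

For $t\le J$, replacing $X_s$ by $X_s\wedge K$ changes $\sum_ty_t$ by at most $\delta n$. We now use Maurey's sampling argument (Pisier, 1981). Draw $L=\lceil(MK/\delta)^2\rceil$ independent lags $j_1,\dots,j_L$, each equal to $j<J$ with probability $b_j/M$ and to $n$ otherwise. Then
$$
\frac ML\sum_{i=1}^L(X_{t-j_i}\wedge K)\,\mathbb I(j_i<t)
$$
is unbiased for the truncated $y_t$ and has variance at most $\delta^2$. Some draw therefore has total absolute error at most $\delta n$. There are at most $n^{L+1}$ choices of $(J,j_1,\dots,j_L)$, and only lags of at least $k$ are needed. ∎

The second lemma lets us work with a zero intercept. Let $p>q\ge1$ be coprime, let $\alpha,\beta>0$ and $\beta'\ge0$, and consider
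$$
z_t=w_tz_{t-p}+\beta z_{t-q},\qquad w_t=\beta'+\alpha\varepsilon_{t-p}^2. \tag{A.1}
$$

**Lemma A.2.** *Suppose that $\mathrm E|\log w_t|<\infty$.*

*(i) Almost surely, (A.1) has a positive solution on $\mathbb Z$, unique up to a factor. Its ratios are stationary and ergodic, and $\gamma=\mathrm E\log(z_1/z_0)$ is finite. The direction of $(z_1,\dots,z_p)$ has the unique invariant law of the Markov chain of directions.*

*(ii) For $0<\lambda<e^{-\gamma}$, the coefficients $\omega=1$, $\alpha_p=\alpha\lambda^p$, $\beta_p=\beta'\lambda^p$ and $\beta_q=\beta\lambda^q$, with all others zero, define a process in $\mathcal G$. As $\lambda\uparrow e^{-\gamma}$, the direction of $(h_1,\dots,h_p)$ converges almost surely to that of $(e^{-\gamma t}z_t)_{1\le t\le p}$.*

*Proof.* (i) The companion matrices $M_t$ of (A.1) are i.i.d. Since $p$ and $q$ are coprime, there is $m$ such that every product of $m$ consecutive matrices is strictly positive. The contraction factors in (K2) are i.i.d. over disjoint blocks. Hence the nested cones $M_t\cdots M_s\mathbb R_+^p$ shrink to a single positive ray as $s\to-\infty$.

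This gives existence and uniqueness of the solution and of the invariant law. It also shows that the ratios are functions of the i.i.d. past. Finally, $z_1/z_0$ lies between ratios of entries of one block product, and the logarithms of those entries are integrable.

(ii) Replacing $z_t$ by $e^{-\gamma t}z_t$ and rescaling the coefficients, we may assume $\gamma=0$. Then $\log z_s=o(|s|)$. Let $Z(s,t)$ vanish for $t<s$, equal one for $t=s$, and obey (A.1) for $t>s$. Since $Z(s,t)\le z_t/z_s$, the series
$$
h_t=\sum_{s\le t}\lambda^{t-s}Z(s,t)
$$
converges for $\lambda<1$. It is a stationary solution of (1). Its convergence also forces $\beta_p+\beta_q<1$.

For any block $I$ of $p$ consecutive nonpositive times, iterating (A.1) gives $z_1\le\sum_{s\in I}z_sZ(s,1)$. Thus
$$
\sum_{s\in I}Z(s,1)\ge z_1/\max_{s\in I}z_s .
$$
Over successive blocks, the logarithms of these maxima have stationary increments and grow sublinearly. By (K3) they do not tend to $+\infty$. Hence $\sum_sZ(s,1)=\infty$, and any fixed finite set of terms in the series is negligible as $\lambda\uparrow1$. By the proof of (i), the direction of $(Z(s,t))_{1\le t\le p}$ tends to that of $(z_t)_{1\le t\le p}$ as $s\to-\infty$. The claim follows. ∎

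**Lemma A.3.** *Let $\zeta_1,\zeta_2,\dots$ be as in (K4), and let $\zeta_0$ be independent of them with mean zero. Put $\Sigma=\zeta_0+\dots+\zeta_N$. For every $\delta>0$ there is $C$ such that the following hold whenever $N\ge Cm$.*

*(i) For $|s|\le1$, the conditional law of $(\zeta_1,\dots,\zeta_m)$ given $\Sigma=s$ is within $\delta$ of its unconditional law in total variation.*

*(ii) The function $s\mapsto\mathrm E[\zeta_1\mid\Sigma=s]$ has a continuous version on $[-1,1]$, and this version has a zero.*

*Proof.* The likelihood ratio of the two laws in (i) is
$$
\frac{\mathrm Ef_{N-m}(s-\zeta_0-x_1-\dots-x_m)}{\mathrm Ef_N(s-\zeta_0)}.
$$
By (K4), it is at most $1+\delta$ once $C$ is large. For (ii), exchangeability gives
$$
N\,\mathrm E[\zeta_1\mid\Sigma=s]=s-\frac{\mathrm E[\zeta_0f_N(s-\zeta_0)]}{\mathrm Ef_N(s-\zeta_0)}.
$$
The last ratio is continuous in $s$. By (K4) and dominated convergence it tends to zero uniformly on $[-1,1]$, so the right side changes sign. ∎

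### A.3 Main proofs

**Proof of Theorem 1.** (a) Take $x=h$, and let $c$ and $c'$ be quantiles of $\varepsilon_t^2$ of orders $1/2$ and $u_l$. A conditional quantile minimizes the conditional expected quantile loss. The summands of $L_{1/2}(ch,f_l)+L_{u_l}(c'h,g_l)$ therefore have nonpositive conditional means given $\mathcal F_{t-1}$. They are bounded by 2 in absolute value. Azuma's inequality and a union bound over $l\le n$ give (a).

(b) Let $m_t(u)\in(0,\infty)$ be the conditional $u$-quantile of $X_t$ given $\mathcal H_{t-1}$, and put
$$
\rho_t^u(z)=\mathrm E\big[\ell_u(Y_t,z)-\ell_u(Y_t,\psi(m_t(u)))\mid\mathcal H_{t-1}\big].
$$
By (A2), $\rho_t^u$ is continuous and nonnegative, and it vanishes only at $\psi(m_t(u))$. Choose a rational $u$ for which $m_0(u)/m_0(1/2)$ is not almost surely constant. If there is none, take $u=1/2$.

Fix a sample path on which the countably many applications below of the ergodic theorem and Lemma A.1 all hold. We claim that
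$$
\liminf_n\ \inf_{x,c,c'}\big\langle\rho_t^{1/2}(\psi(cx_t))+\rho_t^u(\psi(c'x_t))\big\rangle>0. \tag{A.2}
$$
By Lemma A.1 with $k=1$, (A.2) remains true when the conditional expected loss differences are replaced by the realized ones. The functions $\psi(m_t(1/2))$ and $\psi(m_t(u))$ can be approximated in $L^1(Q)$ by members of $\mathcal D$. So (A.2) implies $\liminf T_1>0$, which proves (b).

Suppose that (A.2) fails. Say that an array $a_t$ tends to zero *in frequency* if $\langle1\wedge|a_t|\rangle\to0$. For each $\eta>0$, the infimum of $\rho_t^u(z)$ over $|z-\psi(m_t(u))|\ge\eta$ is a strictly positive stationary sequence. Hence, along a subsequence, there are $x,c,c'$ such that $cx_t-m_t(1/2)$ and $c'x_t-m_t(u)$ tend to zero in frequency.

The empirical law of $m_t(u)/m_t(1/2)$ then concentrates near the single value $c'/c$, so this ratio is almost surely constant. By the choice of $u$, the same holds at every rational level. Thus $X_t/m_t$ is independent of $\mathcal H_{t-1}$, where $m_t=m_t(1/2)$. To reach a contradiction, it remains to show that $m_t$ is linear in past squares.

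Absorb $c$ into $x$. Pass to a further subsequence along which each coefficient $b_j^{(n)}$ in (4) converges to some $b_j\in[0,\infty]$. Since $x_t\ge\sum_{j<k}b_j^{(n)}X_{t-j}$ for $t\ge k$, the ergodic theorem shows that the $b_j$ are finite and that
$$
D_t^k:=m_t-\sum_{j<k}b_jX_{t-j}\ge0\qquad Q\text{-a.s., for every }k.
$$
Delete the lags $j<k$ from $x$ and call the result $x^k$. Then $x_t^k-D_t^k\to0$ in frequency.

For $f\in\mathcal D$, evaluated on the full past, put $\tilde f_t=f_t-\mathrm E[f_t\mid\mathcal H_{t-k}]$. Lemma A.1 with $\Xi_t(z)=z\tilde f_t$ gives $\langle\psi(x_t^k)\tilde f_t\rangle\to0$. The empirical law of $(m_t,X_{t-1},\dots,X_{t-k+1},\tilde f_t)$ converges weakly to its law under $Q$. Therefore $\mathrm E[\psi(D_0^k)\tilde f_0]=0$.

Let $f_0$ approximate $\psi(D_0^k)$. The conditional variance of $\psi(D_0^k)$ given $\mathcal H_{-k}$ is then zero, so $D_0^k$ is $\mathcal H_{-k}$-measurable. The decreasing limit of $D_0^k$ is thus measurable with respect to the remote past. By (A1) it is a constant $\omega\ge0$. Hence $m_t=\omega+\sum_jb_jX_{t-j}$ and the squares are ARCH($\infty$), a contradiction. ∎

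**Proof of Theorem 2.** Since $(Y_1,\dots,Y_n)$ has a density, multiplying the $\eta_t$ by independent continuous factors near one changes its law arbitrarily little in total variation. After this smoothing and a further approximation, we may assume that $\eta_t$ has a continuous, compactly supported density $f$ with mean zero. The function
$$
m(v_1,\dots,v_n)=\mathrm E\varphi(v_1^{1/2}\eta_1,\dots,v_n^{1/2}\eta_n)
$$
is then continuous on $(0,\infty)^n$.

*Step 1: the null processes.* Fix $v\in(0,\infty)^p$ and $A,\kappa>0$. Independently over $t$, call $t$ a *shock* with probability $1-x$. At a shock let $e_t=\pm(A/\kappa)^{1/2}$ with a fair sign, and otherwise let $e_t=\eta_t$. Consider
$$
Y_t=h_t^{1/2}e_t,\qquad h_t=A^{-1}+\kappa\sum_{j=1}^pv_jY_{t-j}^2=A^{-1}+\sum_{j=1}^pv_jg_{t-j}h_{t-j},
$$
where $g_t=\kappa e_t^2$. Standardizing $e_t$ and rescaling the coefficients puts this model in the form (1).

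The sequence $g_th_t$ obeys a linear recursion with bounded i.i.d. companion matrices $M_t$, whose first row is $g_t(v_1,\dots,v_p)$. As $\kappa\downarrow0$, $g_t$ decreases to $A\,\mathbb I(t\text{ is a shock})$. In the limit, $M_p\cdots M_1=0$ with probability at least $x^p$. By monotone convergence, $\mathrm E\log\|M_p\cdots M_1\|<0$ for small $\kappa$.

The top Lyapunov exponent is then negative, so the series obtained by iterating the recursion converges almost surely to a stationary solution (Bougerol and Picard, 1992). The process lies in $\mathcal G(p,0)$. By dominated convergence, $h_t$ decreases as $\kappa\downarrow0$ to a limit satisfying
$$
h_t^0=A^{-1}+A\sum_{\text{shocks }s\in[t-p,\,t-1]}v_{t-s}h_s^0. \tag{A.3}
$$

*Step 2: the limit $\kappa\downarrow0$.* For $0\le j\le p-n$, let $E_j$ be the event that the last shock up to time $n$ occurs at time $-j$. These events are disjoint, and
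$$
\sum_jP(E_j)=\sum_j(1-x)x^{n+j}=x^n-x^{p+1}.
$$
Given $E_j$ and the history up to time zero, the sample has density $\prod_th_t^{-1/2}f(y_th_t^{-1/2})$. Here $h_t\to h_t^0$ for every fixed $y$. By Fatou's lemma,
$$
a\ge\sum_j\mathrm E\big[\mathbb I(E_j)\,m(h_1^0,\dots,h_n^0)\big]. \tag{A.4}
$$

*Step 3: the limit $A\to\infty$.* On $E_j$ and for $1\le t\le n$, (A.3) gives $h_t^0=Av_{t+j}h_{-j}^0+r_t$. Every shock that contributes to $r_t$ also contributes to $h_{-j}^0$. Hence $0\le r_t\le(\max v/\min v)h_{-j}^0$, and
$$
h_t^0/(Ah_{-j}^0)\to v_{t+j}.
$$
If $\varphi$ is scale invariant, so is $m$, and (A.4) yields
$$
a\ge\sum_jP(E_j)\,m(v_{j+1},\dots,v_{j+n}). \tag{A.5}
$$
For general $\varphi$, restrict $E_j$ by requiring that there be no shock in $[-j-p,-j-1]$. Then $Ah_{-j}^0=1$, and (A.5) holds with $P(E_j)$ replaced by $x^pP(E_j)$.

These inequalities hold for every $v$. Substitute $v=(V_1,\dots,V_p)$ and take expectations. By stationarity, each $m(V_{j+1},\dots,V_{j+n})$ has mean $\mathrm E_Q\varphi$, which proves both bounds. For the last assertion let $p\to\infty$, with $x=2^{-1/p}$ in the first bound and $x=1-p^{-1/2}$ in the second. ∎

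**Proof of Corollary 1.** Conditions (A1)–(A2) hold. Let $\log V_t$ have variance $v$ and autocorrelations $\rho_j<1$. Suppose that the squares are ARCH($\infty$).

If some $b_j>0$, then $\mathrm E(X_tX_{t-j})^m\ge c^m\mathrm EX_t^{2m}$ for some $c>0$ and all $m\ge1$. Up to $O(m\log m)$, the logarithms of the two sides are $m^2v(1+\rho_j)$ and $2m^2v$, which is impossible. If all $b_j=0$, the $X_t$ are independent. This is also impossible, since $\operatorname{Cov}(\log X_t,\log X_{t-j})=v\rho_j$. Theorem 1 now gives existence.

For nonexistence, take $1<c<\liminf p_n/n$ and apply Theorem 2 with $p=\lceil cn\rceil$ and $x=2^{-1/n}$. The power is at most a constant multiple of the size. ∎

**Proof of Theorem 3.** We use the processes of Lemma A.2 with $p\ge n$. Then $(h_1,\dots,h_n)$ is independent of $(\varepsilon_1,\dots,\varepsilon_n)$, so the sample has the form (2). It therefore suffices to make the law of the direction of $(e^{-\gamma t}z_t)_{1\le t\le n}$ close to that of $(V_t)_{1\le t\le n}$.

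*Part (a), Step 1: the target law.* Let $\Gamma_\theta$ be a gamma variable with shape $\theta$ and unit scale. For an integer $K\ge2$, choose $\theta$ with $K\operatorname{Var}(\log\Gamma_\theta)=s^2$, and put $\sigma^2=\exp(-\mathrm E\log\Gamma_\theta)$. Let $p=Kq+1$, and read indices modulo $p$.

Take $p$ independent copies $u_i$ of $\sigma^2\Gamma_\theta$ and condition on $\sum\log u_i=0$. Since $p$ and $q$ are coprime, the relations $u_i=Z_{i-q}/Z_i$ define a random direction $Z$. Call its law $\nu$. In logarithmic coordinates, $\nu$ has density proportional to $e^{-U}$, where $U=\sigma^{-2}\sum_iu_i$.

Because $i-Kq\equiv i+1$,
$$
\log(Z_{i+1}/Z_i)=\sum_{j=0}^{K-1}\log u_{i-jq}.
$$
For $i=1,\dots,q$, these sums involve disjoint sets of indices. By Lemma A.3 with $\zeta_0=0$, the first $n-1$ of them converge, as $q\to\infty$, to i.i.d. variables with mean zero and variance $s^2$. As $K\to\infty$ we have $\theta\sim K/s^2$, and the cumulant of order $m\ge3$ is $O(K\theta^{1-m})\to0$. So we can fix $K$ and then $q$ such that these $n-1$ increments are as close in law as desired to i.i.d. $N(0,s^2)$ variables.

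*Step 2: invariance.* The law $\nu$ is invariant for the direction of the periodic O'Connell–Yor system
$$
dZ_i=Z_{i-q}\,d\tau+\sigma Z_i\,dW_i, \tag{A.6}
$$
where the $W_i$ are independent Brownian motions. This is known (Corwin, Gu and Sorensen, 2024), and we recall the verification.

Put $H_i=\log Z_i$. Up to a common constant, the drift of $H_i$ is $u_i$. Since $\partial_iU=\sigma^{-2}(u_{i+q}-u_i)$,
$$
u_i=-\tfrac12\sigma^2\partial_iU+v_i,\qquad v_i=\tfrac12(u_i+u_{i+q}).
$$
The first term, together with the noise, is reversible for $e^{-U}$. The second satisfies $\operatorname{div}v=0$ and $v\cdot\nabla U=0$, because both sums telescope. Thus $\nu$ annihilates the generator on smooth compactly supported functions. The direction process is nonexplosive with smooth coefficients, so its martingale problem is well posed. These two facts imply invariance (Ethier and Kurtz, 1986, Theorem 4.9.17).

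*Step 3: approximation by GARCH.* In (A.1), take errors with law $F$ and, for small $\kappa>0$,
$$
\beta=\kappa,\qquad\alpha=\sigma\{\kappa/\operatorname{Var}(\varepsilon_t^2)\}^{1/2},\qquad\beta'=1-\alpha.
$$
The matrix that maps one block of $p$ consecutive values of $z$ to the next is
$$
I+\sigma\sqrt\kappa\operatorname{diag}(\zeta)+\kappa\Pi+O\{\kappa^{3/2}(1+\|\zeta\|)\}.
$$
Here $(\Pi z)_i=z_{i-q}$, and $\zeta$ has i.i.d. entries with mean zero and variance one. By Donsker's theorem and the stability of stochastic differential equations (Kurtz and Protter, 1991, Theorem 5.4), the product of $\lfloor\tau/\kappa\rfloor$ such matrices converges in law to the fundamental matrix $\Phi_\tau$ of (A.6).

Variation of constants shows that $\Phi_\tau$ is strictly positive. By (K2), the projective diameter of its image tends to zero in probability as $\tau\to\infty$. The stationary direction of (A.1) lies in the image of the discrete product. By Step 2, a direction with law $\nu$ lies in the image of $\Phi_\tau$. Letting $\kappa\to0$ and then $\tau\to\infty$ shows that the direction of $(z_1,\dots,z_p)$ converges in law to $\nu$.

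Finally, $z_t\ge(1-\alpha)z_{t-p}$ gives $\gamma\ge p^{-1}\log(1-\alpha)$. Since $\mathrm Ew_t+\beta=1+\kappa$, Jensen's inequality gives $\gamma\le\log(1+\kappa)$. Thus $\gamma\to0$, and Lemma A.2(ii) completes the proof of (a).

*Part (b).* Take Gaussian errors, $q=1$ and $\beta'=0$. Then (A.1) is a version of the strict-weak polymer recursion, and we use the beta–gamma calculation of Corwin, Seppäläinen and Shen (2015). Describe the direction of $(z_1,\dots,z_p)$ by
$$
G=\frac{\beta z_p}{2\alpha z_1},\qquad B_t=\frac{\beta z_{t-1}}{z_t}\quad(2\le t\le p).
$$
The only relation among these variables is $G\prod_tB_t=\beta^p/(2\alpha)$.

Put $g=\varepsilon_1^2/2$, which is gamma with shape $1/2$. Then $z_{p+1}=2\alpha z_1(g+G)$. One step of the chain shifts the $B_t$ and replaces $(G,B_2)$ by
$$
G'=(g+G)B_2,\qquad B_{p+1}=G/(g+G).
$$
This rule does not involve $\alpha$ or $\beta$.

Suppose that $G$ is gamma with shape $\theta$ and the $B_t$ are $\mathrm{Beta}(\theta,1/2)$, all independent. Then $B_{p+1}$ is $\mathrm{Beta}(\theta,1/2)$ and independent of $g+G$, and $G'$ is gamma with shape $\theta$. So this product law is invariant. Let $\Sigma$ be $\log G+\sum_t\log B_t$ minus its mean. Since $\Sigma$ is conserved, the conditional law $\nu_s$ given $\Sigma=s$ is invariant for almost every $s$.

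For such an $s$, set $\log\beta=\mathrm E[\log B_2\mid\Sigma=s]$, and choose $\alpha$ to match the conserved product. Then $\nu_s$ is the invariant law in Lemma A.2, $z_t/z_{t-1}=\beta/B_t$, and $\gamma=0$.

Apply Lemma A.3 to the centred logarithms, with $\zeta_0=\log G-\mathrm E\log G$ and $N=p-1$. It applies because the characteristic function of $\log B_t$ is $O(|u|^{-1/2})$. For $p\ge Cn$, we can choose an admissible $s$ such that $(B_2,\dots,B_n)$ is within $\delta/2$ of the i.i.d. law and $\beta$ is arbitrarily close to $\beta_\theta$. Lemma A.2(ii) completes the proof. ∎

**Proof of Theorem 4.** *Level.* Let $P\in\mathcal G$, and define
$$
\chi_1(u)=\mathrm E[\operatorname{sign}(\varepsilon_t)e^{iu\log\varepsilon_t^2}],\qquad
\chi_0(u)=\mathrm E[\mathbb I(\varepsilon_t\ne0)e^{iu\log\varepsilon_t^2}].
$$
Let $\|\cdot\|_*$ be the $L^2$ norm for the measure $du/\{\pi(1+u^2)\}$, and put $D=\|\chi_1\|_*$.

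The function $M_n=\chi_0A_n-\chi_1B_n$ is an average of martingale differences bounded by 2. Hence $\mathrm E\|M_n\|_*\le2n^{-1/2}$. Since $|\chi_0|,|\chi_1|\le1$,
$$
|\chi_1|(|B_n|+n^{-1/4})\le|A_n|+n^{-1/4}+|M_n|.
$$
It follows that
$$
D\le D_n+n^{1/4}\|M_n\|_*. \tag{A.7}
$$

Now hold all errors except $\varepsilon_t$ fixed. Each $h_{t+i}$ is affine in $\varepsilon_t^2$ with nonnegative coefficients, so $\log h_{t+i}$ is 1-Lipschitz in $\log\varepsilon_t^2$. Thus $U_{lt}=\operatorname{sign}(\varepsilon_t)f(\log\varepsilon_t^2)$, where $f$ is 1-Lipschitz, $|f|\le1$, and $f$ vanishes outside an interval of length 2. In particular $\int(f^2+f'^2)\le4$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity bound the expectation over $\varepsilon_t$ by $2D$ in absolute value. Hence $|\mathrm E[U_{lt}\mid\mathcal F_{t-1}]|\le2D$.

The variables $U_{lt}-\mathrm E[U_{lt}\mid\mathcal F_{t-1}]$ have variance at most one and are uncorrelated beyond lag $k_l$. So $|\bar U_l|\le2D+|N_l|$, where $\mathrm EN_l^2\le3k_l/n$. With (A.7), this gives
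$$
\mathrm E(T_2)_+\le\sqrt{3/n}+2n^{-1/4}\le4n^{-1/4}.
$$
Markov's inequality shows that the test has level $a$.

*Case (i).* The process has the form (2), with $V_t=Y_t^2$ and $\eta_t=S_t$. Theorem 2 applies.

*Case (ii).* By symmetry and ergodicity, $A_n(u)\to0$ and $B_n(u)\to\mathrm Ee^{iuR_0}$. The function $z\mapsto\mathrm Ee^{zR_0}$ is bounded and continuous on the strip $0\le\operatorname{Re}z\le d/2$. It is analytic inside the strip and not identically zero. By the uniqueness theorem of F. and M. Riesz, its boundary values are nonzero almost everywhere. Dominated convergence gives $D_n\to0$.

Since $\bar U_l\to\mathrm EU_{l0}$, it suffices to find $l$ with $\mathrm EU_{l0}\ne0$. Suppose there is none. For given $k$ and $I$, consider the signed measure
$$
\mu(\cdot)=\mathrm E\Big[S_0\prod_{i\in I}S_i\ \mathbb I\{(R_{-k},\dots,R_k)\in\cdot\}\Big].
$$
Its convolution with the tent function in $U_{lt}$ is continuous and vanishes at rational points, so it is zero. The Fourier transform of the tent is analytic and not identically zero. Hence $\mu=0$.

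By stationarity, every nonempty finite product of signs then has conditional mean zero given all the magnitudes. This is case (i), a contradiction. ∎
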